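# Stochastic Rounding Removes Spurious Local Minima in Low-Rank Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) raises the small singular values of a matrix, and Ma, Yu and Drineas asked what this does to optimization problems stored in low precision. We answer the question for the Burer–Monteiro approach to semidefinite programming. First, we show that SR breaks up clusters of small singular values at essentially the rate of continuous noise. A cluster of $p$ singular values below $\varepsilon$ grid units has probability at most $(n^C\varepsilon)^{p(n-d+p)}$ for a nearly square $n\times d$ matrix, and at most $(n^C\varepsilon)^{p(p-1)/2}$ for a symmetric one, down to stretched-exponentially small $\varepsilon$. Second, we consider regular semidefinite programs with $m\le n^{2-\gamma}$ constraints. After SR of the cost matrix, the factorization of width $(1+o(1))\sqrt{2m}+O(1)$ has no spurious second-order critical points, with high probability. This width is asymptotically optimal and was previously reached only for generic or continuously perturbed costs. Under rounding to nearest, even width $n/2$ can fail for the Max-Cut relaxation.

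## 1 Introduction

Large optimization problems are increasingly stored with a few bits per coefficient. Stochastic rounding (SR) sends each coefficient at random to one of its two neighboring grid points, preserving its mean. The solver therefore sees a randomly perturbed problem, with at most one bit of entropy per entry.

This perturbation can help. Dexter et al. [9] showed that SR raises the smallest singular value of very tall matrices. Ma, Yu and Drineas [16] extended this to constant aspect ratios and to the total energy of a cluster of small singular values. They asked how these effects appear in optimization, and named semidefinite programming (SDP) in particular. Drineas and Ipsen [10] have proposed SR as a hardware-based alternative to smoothed analysis.

In SDP, clusters of small singular values govern the Burer–Monteiro method [5], which replaces the matrix variable by $YY^\top$ with $Y\in\mathbb R^{n\times p}$. With $m$ constraints, the method has no spurious local minima for almost every cost once $p(p+1)/2>m$ [3]. Two obstacles separate this theory from low precision. *First,* the exceptional null set contains matrices with small integer entries, and for these even $p=n/2$ can fail [19]. *Second,* the smoothed analyses [2, 7, 23] use a density for the noise to bound the probability of a cluster by roughly $\varepsilon^{p^2/2}$. For discrete noise added to an arbitrary matrix, the cluster bounds we know of have the form $e^{-cp^2}$ and do not reach the threshold.

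This leads to the following question: *Is the randomness of SR enough to make a low-precision semidefinite program behave like a generic one, at the optimal width?* We show that it is.

### 1.1 Stochastic Rounding and the Burer–Monteiro Method

Fix an evenly spaced grid of resolution $\rho$. If $x=g+f\rho$ with $g$ on the grid and $0\le f<1$, then $Q_\rho(x)$ equals $g+\rho$ with probability $f$ and $g$ otherwise. Rounding the entries of $A$ independently gives $\tilde A$. For symmetric $A$ we round the upper triangle and reflect it.

Given symmetric $B_1,\dots,B_m$, we study the program and its factorization:

$$\min\{\langle \tilde A,X\rangle:\ X\succeq0,\ \langle B_i,X\rangle=\beta_i\ \ \forall i\},\tag{SDP}$$

$$\min\{\langle \tilde A,YY^\top\rangle:\ Y\in\mathbb R^{n\times p},\ \langle B_i,YY^\top\rangle=\beta_i\ \ \forall i\}.\tag{BM}$$

The Max-Cut relaxation has the $m=n$ constraints $X_{ii}=1$.

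### 1.2 Our contributions

We assume words of $O(\log n)$ bits and a lower bound on the rounding variance of each entry. A half-step dither before rounding removes the second assumption for every input (Section 2.2).

Our *first contribution* (Section 3) is the bound

$$\mathbb P\{\sigma_{d-p+1}(\tilde A)\le\varepsilon\rho\}\le(n^C\varepsilon)^{\chi},\qquad \chi=\begin{cases}p(n-d+p)&\text{independent entries,}\\ p(p-1)/2&\text{symmetric, } d=n.\end{cases}\tag{1}$$

The first exponent is the codimension of the matrices of rank $d-p$, which is the exponent for Gaussian noise. The second is the symmetric codimension for a cluster of size $p-1$. No spectral gap is needed, and $A$ may exceed the noise by any polynomial factor. See Theorem 7.

Our *second contribution* (Section 4) shows that, with high probability, every second-order critical point of (BM) solves (SDP) at width

$$p=(1+o(1))\sqrt{2m}+O(1).$$

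For Max-Cut, width $\sqrt{2n}+n^{1/3+o(1)}$ suffices. At any fixed factor above the threshold, approximate critical points are approximately optimal with only polynomial loss, as Cifuentes and Moitra [7] showed for continuous noise. The constant $\sqrt2$ cannot be lowered. See Theorem 9, Corollary 10 and Proposition 11. Appendix A.1 discusses earlier work and the origins of our tools.

## 2 Background

### 2.1 Notation

Singular values are in decreasing order. We write $\|W\|_{\max}$ for the largest absolute entry of $W$, and $\|x\|_{\mathbb T}$ for the distance from $x\in\mathbb R$ to $\mathbb Z$. The rows of $W$ are $w_j$. The submatrices $W_J$ and $W_{>i}$ consist of the rows $j\in J$ and $j>i$.

We fix $K\ge1$ and $\gamma\in(0,1)$. The constant $C$ depends only on these and may change between occurrences. We always take $n$ sufficiently large in terms of $K$ and $\gamma$.

Every $s$-dimensional subspace of $\mathbb R^n$ has a *maximal-volume basis*: a basis matrix $Z$ with $\|Z\|_{\max}\le1$ such that $Z_I$ is the identity for some set $I$ of $s$ rows. To obtain it, normalize any basis by its $s\times s$ submatrix of largest absolute determinant and apply Cramer's rule.

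### 2.2 Noise Model and Rounded Strips

Let $0<\nu\le1/4$. A random variable $\xi$ is *$\nu$-rounded* if it takes values in a fixed translate of $\rho\mathbb Z$ and

$$|\mathbb E e^{2\pi \mathrm i u\xi/\rho}|\le \exp\big(-\nu(1-\cos2\pi u)\big)\quad\text{for all }u\in\mathbb R.$$

Adding a constant preserves this property. For $\xi=Q_\rho(x)$ the left side equals

$$\sqrt{1-2f(1-f)(1-\cos 2\pi u)}\ \le\ 1-f(1-f)(1-\cos2\pi u).$$

Thus $Q_\rho(x)$ is $\nu$-rounded whenever its variance is at least $\nu\rho^2$. If we first add a uniform dither from $[-\rho/2,\rho/2]$, then $f$ is uniform and the output is $1/6$-rounded for every $x$.

**The two models.** In the *independent model*, $\tilde A$ is $n\times d$ with $n\ge d$ and has independent $\nu$-rounded entries. In the *symmetric model*, $d=n$, the entries on and above the diagonal are independent, and those above it are $\nu$-rounded. In both, $\|\tilde A\|_{\max}\le\rho n^K$.

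**Strips.** Set $\rho=1$. A *strip* is a random $a\times b$ matrix $R$ with $a\le b\le n$ and $\|R\|_{\max}\le n^K$, whose off-diagonal entries are $\nu$-rounded. Its entries are either independent, or independent subject to $R_{ij}=R_{ji}$ for $i,j\le a$. Reordering $[a]$ simultaneously in rows and columns gives another strip. With $N=n^{K+1}$, we have $\|Rx\|_\infty\le N\|x\|_\infty$.

### 2.3 Return Probabilities of Lattice Walks

For $W\in\mathbb Z^{b\times r}$, put

$$\psi_W(\theta)=\sum_j\big(1-\cos2\pi\langle\theta,w_j\rangle\big),\qquad \mathcal P_\lambda(W)=\int_{[0,1]^r}e^{-\lambda\psi_W(\theta)}\,d\theta .$$

Consider the continuous-time walk from $0$ that takes each of the steps $\pm w_j$ at rate $1/2$. Its characteristic function at time $\lambda$ is $e^{-\lambda\psi_W}>0$. Its mass function is therefore even and largest at $0$, where it equals $\mathcal P_\lambda(W)$. This quantity is nonincreasing in $\lambda$.

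For independent $\nu$-rounded $\xi_j$ with $\rho=1$, Fourier inversion gives

$$\sup_v\ \mathbb P\Big\{\sum_j\xi_jw_j=v\Big\}\le\mathcal P_\nu(W).\tag{2}$$

In a strip, the entries $R_{ij}$ with $j>i$ are independent of the earlier rows and of the rest of row $i$. Exposing the rows in order gives, for fixed $W$, $F$ and $\tau\ge0$,

$$\mathbb P\{\|RW-F\|_{\max}\le\tau\}\le(\lfloor2\tau\rfloor+1)^{ar}\prod_{i\le a}\mathcal P_\nu(W_{>i}).\tag{3}$$

From now on $0<\varepsilon\le1/n$, $D=1/\varepsilon$ and $L=\log D$. For $1\le b,r\le n$, let $\mathcal W_{b,r}$ be the set of $b\times r$ integer matrices with entries in $[-D,D]$. Such a matrix has $\psi_W\le1$ on $[0,D^{-4}]^r$, so

$$\mathcal P_\lambda(W)\ge e^{-5rL}\qquad(\lambda\le1).\tag{4}$$

The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 1 (Monotonicity).** *The function $\lambda\mapsto(1+2\lambda)^{\operatorname{rank}(W)/2}\,\mathcal P_\lambda(W)$ is nonincreasing.*

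**Lemma 2 (Counting).** *For $a\le b$ and $0<\lambda\le1/2$,*

$$\sum_{W\in\mathcal W_{b,r}}\ \prod_{i\le a}\mathcal P_\lambda(W_{>i})\le\exp\big(Cr^2L^2/\lambda+C(b-a)rL\big).$$

## 3 Regularization of a Cluster at the Continuous Rate

The main task is to show that a fresh rounded vector, projected onto the kernel of a strip, behaves like a vector with a bounded density. Until Theorem 7, $R$ is an $a\times b$ strip with $a\ge n/2$, $b=a+k$ and $1\le k\le q$, where the integer $q$ satisfies

$$qL^3\le\nu^2n^{1-\gamma}.\tag{5}$$

We use the parameters

$$G=n^{\gamma/3},\quad \mu=\frac{\nu}{GL},\quad n_1=\frac{\nu n^{1-\gamma/4}}{L},\quad s=\Big\lceil \frac qL\Big\rceil,\quad t=\lceil\log_2(16nN)\rceil .$$

The argument has three steps.

1. For a discretized kernel basis, slowing the walk from time $\nu$ to time $\mu$ changes the return probability little (Lemma 3). This step absorbs the size of the input matrix.
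2. A large return probability then forces many approximate kernel vectors to lie extremely close to integer points (Lemma 4).
3. At that accuracy the input matrix only specifies the right-hand side of an exact equation, and such vectors span few dimensions (Lemma 5).

**Lemma 3 (Slow growth).** *With probability at least $1-\varepsilon^{q^2}/2$, every $W\in\mathcal W_{b,k}$ with $\|RW\|_{\max}\le N$ admits sets $T_1\cup T_2=[b]$ such that*

$$\mathcal P_\mu(W_T)\le n^{Cq}\,\mathcal P_\nu(W_T)\qquad(T=T_1,T_2).\tag{6}$$

*Proof.* Combine (3) with Lemma 2. The details are in Appendix A.4. ∎

**Lemma 4 (Near-integer points).** *Suppose $W\in\mathcal W_{b,k}$ satisfies (6) with $T_1\cup T_2=[b]$. Then there is $J\subset[b]$ with $b-|J|\le n_1$ such that*

$$\Omega=\big\{\omega\in[-2^{-t},2^{-t}]^k:\ \|\langle\omega,w_j\rangle\|_{\mathbb T}\le2^{-t}\ \ \forall j\in J\big\}$$

*has volume at least $n^{-Cq}\,\mathcal P_\nu(W)$.*

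*Proof.* Points in a level set of $\psi_W$ have binary expansions over a small set of digits. Two points sharing $t$ digits give a point of $\Omega$. The details are in Appendix A.5. ∎

**Lemma 5 (Few integer directions).** *With probability at least $1-\varepsilon^{q^2}/2$, there are no $J\subset[b]$ and $Z\in[-D,D]^{b\times s}$ such that $b-|J|\le n_1$, $Z_J$ is an integer matrix of rank $s$, and $\|RZ\|_{\max}\le1/8$.*

*Proof.* Lemma 1 gains a factor exponential in $s$ for half of the rows, and this outweighs Lemma 2. The details are in Appendix A.6. ∎

**Proposition 6.** *With probability at least $1-\varepsilon^{q^2}$, the realization of $R$ has the following property. For every random $x\in[-n^K,n^K]^b$ with independent $\nu$-rounded coordinates,*

$$\mathbb P_x\{\operatorname{dist}(x,\operatorname{rowspace}R)\le n\varepsilon\}\le n^{Cq}\varepsilon^k.$$

*Proof.* Fix $R$ satisfying Lemmas 3 and 5. Let $V$ have $k$ orthonormal columns in $\ker R$, and obtain $W\in\mathcal W_{b,k}$ by rounding $DV$ toward zero. The event in question implies $\|V^\top x\|_2\le n\varepsilon$, hence $\|W^\top x\|_\infty\le2N$. By (2), its probability is at most $(5N)^k\mathcal P_\nu(W)$.

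Since $\|RW\|_{\max}\le N$, Lemmas 3 and 4 apply and give $J$ and $\Omega$. It remains to show that $\operatorname{vol}\Omega\le n^{Cq}\varepsilon^k$.

For $\omega\in\Omega$, obtain $z$ from $W\omega$ by rounding the coordinates in $J$ to the nearest integers. Then $\|z\|_\infty\le D$ and

$$\|z-DV\omega\|_\infty\le(k+1)2^{-t}\le1/(8N),\qquad\text{so}\qquad \|Rz\|_\infty\le1/8 .$$

By Lemma 5, the vectors $z_J$ span at most $s-1$ dimensions. Let $\Pi$ be the orthogonal projection onto the complement of their span. Then $\|\Pi V_J\omega\|_2\le\varepsilon$ on $\Omega$.

Put $\kappa=1/(8nN)$. We claim that at most $s-1$ of the $k$ singular values of $V_J$ are at most $\kappa$. Otherwise $\|y_J\|_2\le\kappa\|y\|_2$ on an $s$-dimensional subspace of $\ker R$. Take a maximal-volume basis $Z$ of this subspace, with identity rows $I$. Its entries in the rows $J$ are at most $1/(8N)$ in absolute value, so $I\cap J=\emptyset$. Setting these entries to zero gives a matrix forbidden by Lemma 5 for the set $J\cup I$.

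The matrices $\Pi V_J$ and $V_J$ differ by rank at most $s-1$. Hence $\Pi V_J$ has at least $k-2(s-1)$ singular values above $\kappa$. Since $\Omega$ lies in the unit ball and $(s-1)L\le q$,

$$\operatorname{vol}\Omega\le(2/\kappa)^k\,\varepsilon^{k-2(s-1)}\le n^{Cq}\varepsilon^k.\qquad∎$$

**Theorem 7.** *Let $\tilde A$ follow either model. Let $1\le p\le d$, with $p\ge2$ in the symmetric model, let $q=n-d+p$, and let $\chi$ be as in (1). If $0<\varepsilon\le1/n$ and $q\log^3(1/\varepsilon)\le\nu^2n^{1-\gamma}$, then*

$$\mathbb P\{\sigma_{d-p+1}(\tilde A)\le\varepsilon\rho\}\le(n^C\varepsilon)^\chi.$$

*Proof.* Scale so that $\rho=1$. On this event, $\|\tilde Ay\|_2\le\varepsilon\|y\|_2$ on a $p$-dimensional subspace. Its maximal-volume basis gives a set $I$ of $p$ columns, each within $n\varepsilon$ of the span of the columns outside $I$. There are at most $n^p$ choices of $I$, and we fix one.

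*Independent model.* Let the rows of $R$ be the columns outside $I$, so that $k=q$. Conditionally on $R$, the $p$ remaining columns are independent. Proposition 6 bounds the probability by $\varepsilon^{q^2}+(n^{Cq}\varepsilon^q)^p$.

*Symmetric model.* Relabel so that $I=\{a+1,\dots,n\}$ with $a=n-p$. For $1\le k<p$, let $R_k$ be the upper-left $a\times(a+k)$ block. The first $a+k$ entries of row $a+k+1$ form a vector within $n\varepsilon$ of the row space of $R_k$.

This vector is independent of the leading principal block of order $a+k$, which determines $R_k$ and the events for all smaller $k$. Applying Proposition 6 successively, with $q=p$, bounds the probability by

$$p\,\varepsilon^{p^2}+\prod_{k=1}^{p-1}n^{Cp}\varepsilon^k.$$

In both cases, summing over $I$ gives the claim. ∎

**Remark.** A bound on the entries is necessary, by an example of Rudelson and of Tao and Vu (see [14, Example 1.1]). A $p\times p$ block can round to zero with probability $2^{-p^2}$. If the complementary diagonal is huge, this produces $p$ arbitrarily small singular values.

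## 4 Regularization of Semidefinite Programs

The Lagrange multipliers of (BM) depend on the rounding, so we must control all of their possible values at once. The exponent in Theorem 7 is large enough for this.

**Theorem 8.** *Let $\tilde A,p,q,\chi$ be as in Theorem 7. Let $\mathcal L$ be a fixed linear space of $n\times d$ matrices, symmetric in the symmetric model, of dimension at most $m$. Suppose $0<\eta\le1$ and*

$$m\le(1-\eta)\chi,\qquad q\le\eta^3\nu^2n^{1-\gamma}.$$

*Then, with probability at least $1-n^{-\chi}$,*

$$\sigma_{d-p+1}(\tilde A-M)\ge\rho\,n^{-C/\eta}\quad\text{for all }M\in\mathcal L\text{ with }\|M\|_F\le\rho n^K.$$

*Proof.* Let $C_0$ be the constant of Theorem 7 for the parameters $K+1$ and $\gamma/2$. Put $\varepsilon=n^{-(C_0+K+2)/\eta}$. For large $n$, uniformly in $\eta$, that theorem applies to each fixed $\tilde A-M$.

The ball of admissible $M$ has an $(\varepsilon\rho/2)$-net of size at most $(n^{K+1}/\varepsilon)^m$. The probability that some net point has $\sigma_{d-p+1}(\tilde A-M)\le\varepsilon\rho$ is at most $(n^{C_0+K+1}\varepsilon^\eta)^\chi=n^{-\chi}$. Outside this event, Weyl's inequality gives the lower bound $\varepsilon\rho/2$ on the whole ball. ∎

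Now let $\mathcal L=\operatorname{span}\{B_i\}$, and let $\mathcal M\ne\emptyset$ be the feasible set of (BM). We call the constraints *regular* if every feasible $X$ has $\operatorname{tr}X\le n^K$ and

$$\|MY\|_F\ge n^{-K}\|M\|_F\qquad(M\in\mathcal L,\ Y\in\mathcal M).$$

These are quantitative forms of the compactness and smoothness assumptions of [3]. Max-Cut is regular with $K=1$.

For $Y\in\mathcal M$, define $M(Y)\in\mathcal L$ so that $M(Y)Y$ is the orthogonal projection of $\tilde AY$ onto $\mathcal LY$. Put $S=\tilde A-M(Y)$. For $\delta\ge0$, we call $Y$ *$\delta$-critical* if

$$\|SY\|_F\le\delta,\qquad \langle U,SU\rangle\ge-\delta\|U\|_F^2\quad\text{for all }U\perp\mathcal LY.$$

For $\delta=0$ these are the usual first- and second-order necessary conditions. In particular, every local minimum is $0$-critical. We can now state the main result.

**Theorem 9.** *Let $\tilde A$ follow the symmetric model, and fix $m\ge1$ regular constraints. Suppose $0<\eta<1$ and*

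$$m\le(1-\eta)\frac{p(p-1)}2,\qquad p\le\eta^3\nu^2n^{1-\gamma}.$$

*With probability at least $1-n^{-p(p-1)/2}$, for every $\delta\ge0$, every $\delta$-critical point $Y$ of (BM) satisfies*

$$\langle\tilde A,YY^\top\rangle\le\operatorname{opt}(\mathrm{SDP})+n^{C/\eta}\delta .$$

*On the same event, every local minimum of (BM) solves (SDP), and every solution of (SDP) has rank less than $p$.*

*Proof.* By Theorem 8, $S$ cannot be small on a $p$-dimensional space. So $Y$ is nearly rank deficient, and the second-order condition makes $S$ nearly positive semidefinite. The details are in Appendix A.7. ∎

**Corollary 10.** *Fix $\gamma\in(0,1/6)$ and, in (a)–(c), fix $\nu$. For large $n$ and regular constraints, every second-order critical point of (BM) solves (SDP) with probability at least $1-n^{-p(p-1)/2}$ in each of the following cases.*

*(a) $m\le n^{2-\gamma}$, with a width $p=(1+o(1))\sqrt{2m}+O(1)$.*

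*(b) $m\le n^{1/4}$, with the least $p$ such that $p(p-1)/2>m$. This is one column more than the generic threshold.*

*(c) Max-Cut, with $p=\lceil\sqrt{2n}+n^{1/3+\gamma}\rceil$.*

*(d) Max-Cut on an arbitrary unweighted graph in which each vertex pair is flipped independently with a probability in $[n^{-1/5},1/2]$, with a width $p=(1+o(1))\sqrt{2n}$.*

*Proof.* Apply Theorem 9, with a smaller $\gamma$ where needed. In (a) and (d), take $\eta=1/\log n$ and the least admissible $p$, noting that $\nu\ge n^{-1/5}/2$ in (d). In (b), take $\eta=2/(p(p-1))$, so that $p/\eta^3=O(n^{7/8})$. In (c), take $\eta=n^{\gamma-1/6}/2$. ∎

Both the width and the randomness are needed, as the following examples show. The proof is in Appendix A.8.

**Proposition 11.** *(a) For $n\ge2p+3$, there are $m=\binom{p+2}2+1$ regular constraints and a cost with entries in $\{0,1\}$ such that, for every rounding at resolution $\rho=1/(3n^2)$, no minimizer of (BM) solves (SDP).*

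*(b) (After [19].) For even $n\ge4$, there is a Max-Cut cost with entries bounded by $n$ whose SR to the integers is $2/9$-rounded, but whose rounding to nearest has a suboptimal second-order critical point at width $n/2$.*

## 5 Conclusions

One bit of rounding noise per entry gives the Burer–Monteiro method the same asymptotic width threshold as continuous noise.

Some cases remain open. Our symmetric exponent is $p(p-1)/2$ rather than $p(p+1)/2$, because we use only the equations that are linear in each new row. We do not treat $m$ of order $n^2$, and we do not prove uniqueness of the solution or strict complementarity.

Without dither, we need variance in every off-diagonal entry. The column-averaged variance of [16] cannot replace this assumption in Theorem 7: a deterministic zero principal block of order $2n/3$ forces corank at least $n/3$. It would be useful to know which patterns of exactly represented entries can be allowed.

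## References

[1] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.

[2] S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018.

[3] N. Boumal, V. Voroninski, A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 2020.

[4] B. Bukh. Sums of dilates. *Combin. Probab. Comput.*, 2008.

[5] S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.

[6] M. Campos, L. Mattos, R. Morris, N. Morrison. On the singularity of random symmetric matrices. *Duke Math. J.*, 2021.

[7] D. Cifuentes, A. Moitra. Polynomial time guarantees for the Burer–Monteiro method. *NeurIPS*, 2022.

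[8] G. Dai et al. Quantitative estimates of the singular values of random i.i.d. matrices. Preprint, 2024.

[9] G. Dexter, C. Boutsikas, L. Ma, I. Ipsen, P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. arXiv:2403.12278.

[10] P. Drineas, I. Ipsen. Stochastic rounding 2.0, with a view towards complexity analysis. arXiv:2410.10517.

[11] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

[12] Y. Han. On the rank of a random symmetric matrix in the large deviation regime. Preprint, 2025.

[13] Z. Hunter, M. Kwan, L. Sauermann, M. Sawhney. On random matrices with large corank. Preprint, 2025.

[14] V. Jain, A. Sah, M. Sawhney. On the smoothed analysis of the smallest singular value with discrete noise. arXiv:2009.01699.

[15] J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.*, 1995.

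[16] L. Ma, T. Yu, P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312.

[17] H. Nguyen. Random matrices: overcrowding estimates for the spectrum. *J. Funct. Anal.*, 2018.

[18] H. Nguyen, V. Vu. Optimal inverse Littlewood–Offord theorems. *Adv. Math.*, 2011.

[19] L. O'Carroll, V. Srinivas, A. Vijayaraghavan. The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound. *NeurIPS*, 2022.

[20] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.

[21] A. R. Polavarapu. Exponential rank bounds for random matrices. arXiv:2606.25204.

[22] A. R. Polavarapu, M. Fernandez V. Intermediate singular values of random matrices under second-moment and anti-concentration assumptions. arXiv:2608.30722.

[23] T. Pumir, S. Jelassi, N. Boumal. Smoothed analysis of the low-rank approach for smooth semidefinite programs. *NeurIPS*, 2018.

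[24] M. Rudelson. A large deviation inequality for the rank of a random matrix. *Ann. Probab.*, 2024.

[25] S. Szarek. Condition numbers of random matrices. *J. Complexity*, 1991.

[26] I. Waldspurger, A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 2020.

[27] Semidefinite programming is almost always polynomial time. arXiv:2612.27844.

## A Appendix

### A.1 Prior Work

**Low-rank semidefinite programming.** The threshold $\sqrt{2m}$ comes from Barvinok [1] and Pataki [20]. Boumal, Voroninski and Bandeira [3] proved that it suffices for almost every cost, and Waldspurger and Waters [26] showed that it is essentially necessary. Gaussian smoothed analyses with logarithmic losses appear in [2, 23]. Cifuentes and Moitra [7] reached any fixed factor above the threshold for continuous perturbations. Our net over multipliers and the rank-deficiency argument in Appendix A.7 follow these works. The recent paper [27] uses discrete perturbations for a different problem, exact SDP feasibility.

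**Clusters of small singular values.** Szarek [25] found the Gaussian exponent. Nguyen [17] proved bounds of the form $e^{-cp^2}$ under arbitrary shifts. For centered i.i.d. matrices he also obtained powers of $\varepsilon$ of order $p^2$, with an additive error $e^{-cn}$. See [8, 22] for later developments and [12, 13, 21, 24] for large deviations of the exact rank. The centered estimates have better polynomial factors than ours. Theorem 8, however, needs symmetry, large shifts, the correct leading constant in the exponent, and probabilities far below $e^{-n}$, all at once. We know of no earlier estimate that combines these. The difficulty caused by large shifts is explained in [14].

**Origins of the tools.** The reduction from clusters to distances follows [17]. Comparison with a slower walk is due to Kahn, Komlós and Szemerédi [15]. A gain exponential in the rank was proved in [13] and extended to biased variables in [21]; Lemma 1 is a continuous-time version with a separate proof. Counting structured kernel vectors of symmetric matrices is the strategy of [6]. Lemma 4 uses Fourier level sets as in [11, 18], Ruzsa's covering argument, and binary expansions in the spirit of [4].

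### A.2 Proof of Lemma 1

Give the span of the $w_j$ the inner product $\langle x,y\rangle=x^\top(W^\top W)^+y$, with norm $|\cdot|$. Then

$$\sum_j\langle w_j,x\rangle^2=|x|^2,\qquad |w_j|\le1,\qquad \sum_j|w_j|^2=\operatorname{rank}W.$$

Let $f_\lambda$ be the mass function of the walk at time $\lambda$, and put $g=f_{\lambda/2}/\sqrt{f_\lambda(0)}$. Then $g^2$ is the law of the position at time $\lambda/2$, conditioned on being at $0$ at time $\lambda$. Define

$$\alpha_j=\sum_xg(x)g(x-w_j)=\frac{f_\lambda(w_j)}{f_\lambda(0)}\in[0,1],\qquad \Delta=\sum_j(1-\alpha_j),\qquad \Sigma=\sum_j\alpha_j|w_j|^2.$$

Differentiating under the integral gives $\Delta=-\partial_\lambda\log\mathcal P_\lambda(W)$.

**Step 1: The second moment.** Condition on the list of jumps $y_l$, which sum to zero. Each falls in the first half of the time interval independently with probability $1/2$. The midpoint is thus $\frac12\sum_l\pm y_l$ with independent signs, and it has second moment $\frac14\sum_l|y_l|^2$.

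A Poisson variable $\zeta$ satisfies $\mathbb E[\zeta\phi(\zeta)]=\mathbb E\zeta\cdot\mathbb E\phi(\zeta+1)$. So, given the return to $0$, the expected number of jumps of type $\pm w_j$ is $\lambda\alpha_j$. Hence $\sum_x|x|^2g(x)^2=\lambda\Sigma/4$.

**Step 2: Cauchy–Schwarz.** The function $g(x)g(x-w_j)$ is symmetric about $w_j/2$, and $g^2$ is even. Therefore

$$\frac\Sigma2=\sum_{j,x}\langle w_j,x\rangle\, g(x)\big(g(x-w_j)-g(x)\big)\le\sqrt{\lambda\Sigma/4}\,\sqrt{2\Delta}.$$

Thus $\Sigma\le2\lambda\Delta$. Also $\operatorname{rank}W-\Sigma=\sum_j(1-\alpha_j)|w_j|^2\le\Delta$. Together these give $\Delta\ge\operatorname{rank}(W)/(1+2\lambda)$, which is the claim. ∎

### A.3 Proof of Lemma 2

Put $h=5rL$. Each row of $W$ has at most $(3D)^r\le e^h/n$ possible values. Let $f_i$ be the time-$\lambda$ mass function of the walk for $W_{>i}$, and put $\alpha_i=f_i(w_i)/f_i(0)$.

**Step 1: Most $\alpha_i$ are near one.** The walk makes exactly one jump of type $\pm w_i$ with probability $\lambda e^{-\lambda}\ge\lambda/2$. Since $f_i$ is largest at $0$,

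$$f_{i-1}(0)\le f_i(0)\big(1-\tfrac\lambda2(1-\alpha_i)\big).$$

By (4), $f_0(0)\ge e^{-h}$. Hence $\sum_i(1-\alpha_i)\le2h/\lambda$.

**Step 2: Summation.** We have

$$f_i(0)\le e^{2h(1-\alpha_i)}\big(f_i(w_i)+e^{-h}\big).$$

For $\alpha_i\ge1/2$ this follows from $1/\alpha_i\le e^{2(1-\alpha_i)}$. For $\alpha_i<1/2$ the right side exceeds one. Consequently

$$\prod_{i\le a}f_i(0)\le e^{4h^2/\lambda}\prod_{i\le a}\big(f_i(w_i)+e^{-h}\big).$$

Sum over $w_1$, then $w_2$, and so on up to $w_a$. Since $f_i$ depends only on the later rows, each sum contributes at most $1+1/n$. The last $b-a$ rows contribute at most $e^{h(b-a)}$. ∎

### A.4 Proof of Lemma 3

Call $W$ *bad* if $\mathcal P_\mu(W_{>i})>n^{C_1q}\,\mathcal P_\nu(W_{>i})$ for every $1\le i\le\lfloor a/2\rfloor$. For the other indices we use $\mathcal P_\nu\le\mathcal P_\mu$. By (3) and Lemma 2, the probability that some bad $W$ has $\|RW\|_{\max}\le N$ is at most

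$$(3N)^{nq}\;n^{-C_1q\lfloor a/2\rfloor}\exp\big(Cq^2L^3G/\nu\big).$$

By (5), the last factor is at most $e^{Cqn}$. For $C_1$ large, the product is at most $e^{-qn}\le\varepsilon^{q^2}/4$.

A matrix that is not bad satisfies (6) for a set $T_1$ containing every $j>\lfloor a/2\rfloor$. Reversing the order of $[a]$ and repeating gives a set $T_2$ containing every $j\le\lfloor a/2\rfloor$. ∎

### A.5 Proof of Lemma 4

For $T\subset[b]$, let $\Lambda_T(u)=\{\theta\in\mathbb R^k:\psi_{W_T}(\theta)\le u\}$. These sets are symmetric and periodic. For periodic sets, $|\cdot|$ denotes density, and $2\mathcal G$ denotes the dilate of $\mathcal G$, which has the same density. The function $\sqrt{\psi_{W_T}}$ is subadditive, because $1-\cos2x=2\sin^2x$ and $|\sin|$ is subadditive.

**Step 1: A level with small doubling.** Put $u_0=6qL/\nu$. For every $T$ we have $\mathcal P_\nu(W_T)\le|\Lambda_T(u_0)|+e^{-6qL}$. By (4),

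$$\mathcal P_\nu(W_T)\le2|\Lambda_T(u_0)|.\tag{7}$$

Now fix $T\in\{T_1,T_2\}$. By (6) and (7),

$$|\Lambda_T(Gu_0)|\le e^{6q}\,\mathcal P_\mu(W_T)\le n^{Cq}|\Lambda_T(u_0)|.$$

Since $\log G=(\gamma/3)\log n$, the pigeonhole principle gives $u\in[u_0,Gu_0]$ with

$$|\Lambda_T(16u)|\le e^{Cq}|\Lambda_T(u)|.$$

**Step 2: Exceptional coordinates.** Draw $\theta$ uniformly from $\Lambda_T(u)\cap[0,1)^k$. Call $j\in T$ *exceptional* if $\|\langle\theta,w_j\rangle\|_{\mathbb T}>1/16$ with probability more than $1/G$. As $1-\cos(\pi/8)>1/14$, at most $14Gu$ indices are exceptional.

Let $J$ consist of the indices exceptional for neither $T_1$ nor $T_2$. By (5), $b-|J|\le28G^2u_0\le n_1$.

**Step 3: Covering by majority.** Put $\ell=\lceil12/\gamma\rceil$. Let $\mathcal G$ consist of the tuples $(g_1,\dots,g_\ell)\in\Lambda_T(u)^\ell$ such that, for every $j\in T\cap J$, more than half of the $g_i$ satisfy $\|\langle g_i,w_j\rangle\|_{\mathbb T}\le1/16$. A random tuple fails this with probability at most $n2^\ell G^{-\ell/2}\le1/2$. Hence $|\mathcal G|\ge|\Lambda_T(u)|^\ell/2$.

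For $x\in\Lambda_T(4u)$, the set $(x,\dots,x)+2\mathcal G$ lies in $\Lambda_T(16u)^\ell$. Choose a maximal set $X_T$ of such points $x$ for which these sets are disjoint. Comparing densities shows that $X_T$ has at most $e^{Cq}$ elements.

Let $\theta\in\Lambda_T(4u)$. By maximality, there are $x\in X_T$ and $g,g'\in\mathcal G$ with $\theta+2g_i=x+2g_i'$ for every $i$. So $\theta'=g_i'-g_i$ does not depend on $i$. For each $j\in T\cap J$, the two majorities share an index. Therefore

$$\theta=x+2\theta',\qquad \theta'\in\Lambda_T(4u),\qquad \|\langle\theta',w_j\rangle\|_{\mathbb T}\le1/8\quad(j\in T\cap J).\tag{8}$$

Taking the first $x$ for which (8) holds makes this choice measurable.

**Step 4: Binary expansions.** Iterate (8) $t$ times, writing $\theta_0=\theta$ and $\theta_{i-1}=x_i+2\theta_i$. Suppose $\theta$ and $\bar\theta$ have the same digits $x_1,\dots,x_t$. Then $\theta_i-\bar\theta_i=2^{-i}(\theta-\bar\theta)$. So $\omega=2^{-t}(\theta-\bar\theta)$ satisfies

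$$\|2^i\langle\omega,w_j\rangle\|_{\mathbb T}\le1/4\qquad(0\le i<t,\ \ j\in T\cap J).$$

Since $\|2y\|_{\mathbb T}=2\|y\|_{\mathbb T}$ whenever $\|y\|_{\mathbb T}\le1/4$, it follows that $\|\langle\omega,w_j\rangle\|_{\mathbb T}\le2^{-t}$.

Every point of $\Lambda_{[b]}(u_0)\cap[0,1)^k$ has an expansion for $T_1$ and one for $T_2$. There are at most $e^{Cqt}\le n^{Cq}$ pairs of digit strings. By (7), some pair is shared by a set $\mathcal C$ of volume at least $n^{-Cq}\mathcal P_\nu(W)$. For any $\bar\theta\in\mathcal C$ we have $2^{-t}(\mathcal C-\bar\theta)\subset\Omega$. Finally, $2^{-tk}\ge n^{-Cq}$. ∎

### A.6 Proof of Lemma 5

**Step 1: Discretization.** Round the rows of $Z$ outside $J$ toward zero, to multiples of $1/(8N)$. Then $\|RZ\|_{\max}\le1/4$. There are at most $e^{CLn_1s}$ choices for $J$ and these rows, and we fix one.

Condition on all entries of $R$ whose row or column index lies outside $J$. The remaining entries form a strip $R'$ with $a'=|J\cap[a]|\ge n/3$ rows and at most $a'+q$ columns. The event implies $\|R'Z_J-F\|_{\max}\le1/4$, where $F$ is now fixed.

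**Step 2: The gain from the rank.** List $J\cap[a]$ forward or backward, followed by the rest of $J$. The two sets obtained by deleting the first $\lfloor a'/2\rfloor$ indices cover $J$. So the rows of $Z_J$ in one of them have rank at least $s/2$. In that order, Lemma 1 gives

$$\mathcal P_\nu\big((Z_J)_{>i}\big)\le\Big(\frac{1+\nu}{1+2\nu}\Big)^{s/4}\mathcal P_{\nu/2}\big((Z_J)_{>i}\big)\le e^{-\nu s/6}\,\mathcal P_{\nu/2}\big((Z_J)_{>i}\big)$$

for $i\le\lfloor a'/2\rfloor$. For the other indices we use $\mathcal P_\nu\le\mathcal P_{\nu/2}$.

**Step 3: Union bound.** With $\tau=1/4$, the prefactor in (3) equals one. Applying Lemma 2 to each of the two orders bounds the total probability by

$$2\exp\Big(CLn_1s+Cs^2L^2/\nu+CqsL-\nu s\lfloor a'/2\rfloor/6\Big).$$

By (5) and $s\le q$, each positive term is at most $C\nu sn^{1-\gamma/4}$. The probability is therefore at most $e^{-\nu sn/40}$. Since $s\ge q/L$, (5) shows that this is at most $\varepsilon^{q^2}/2$. ∎

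### A.7 Proof of Theorem 9

**Step 1: Bounded multipliers.** Regularity gives $\|M(Y)\|_F\le n^K\|\tilde AY\|_F\le\rho n^{4K}$. Apply Theorem 8 with $4K$ in place of $K$. On its event, for all $Y\in\mathcal M$,

$$\sigma_{n-p+1}(S)\ge\rho n^{-C/\eta},\qquad\|S\|_2\le\rho n^C.$$

**Step 2: Near rank deficiency.** Let $Y$ be $\delta$-critical and put $\sigma=\sigma_p(Y)$. If $\sigma>0$, then $\|Sy\|_2\le(\delta/\sigma)\|y\|_2$ on the $p$-dimensional range of $Y$. So in all cases $\sigma\le n^{C/\eta}\delta/\rho$.

**Step 3: Near positivity.** Choose a unit vector $v$ with $\|Yv\|_2=\sigma$. For a unit vector $x\in\mathbb R^n$, write $xv^\top=U+M'Y$ with $U\perp\mathcal LY$ and $M'\in\mathcal L$. Then $\|U\|_F\le1$ and

$$\|M'Y\|_F^2=x^\top M'Yv\le\sigma\|M'\|_F\le n^K\sigma\|M'Y\|_F .$$

Thus $\|xv^\top-U\|_F\le n^K\sigma$, and

$$x^\top Sx=\langle xv^\top,Sxv^\top\rangle\ge\langle U,SU\rangle-2n^K\sigma\|S\|_2\ge-n^{C/\eta}\delta.$$

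**Step 4: Optimality.** For feasible $X$, the matrix $YY^\top-X$ is orthogonal to $\mathcal L$. Therefore

$$\langle\tilde A,YY^\top-X\rangle=\langle SY,Y\rangle-\langle S,X\rangle\le\delta\|Y\|_F+n^{C/\eta}\delta\operatorname{tr}X.$$

This is the stated bound after enlarging $C$.

Finally, $\mathcal M$ is compact, so (BM) has a minimizer, which is $0$-critical. Its matrix $S$ is positive semidefinite and has nullity less than $p$. Every solution $X$ of (SDP) has $\langle S,X\rangle=0$, so its range lies in $\ker S$. ∎

### A.8 Proof of Proposition 11

**(a)** Split the coordinates into blocks of sizes $p+1$, $p+1$ and $n-2p-2$. Impose $X_{11}+X_{22}=I_{p+1}$ and $\operatorname{tr}X_{33}=1$ on the diagonal blocks. Then $\operatorname{tr}X=p+2$, and $\mathcal M\neq\emptyset$ because $p+1\le2p$.

Each $M\in\mathcal L$ has the form $\operatorname{diag}(H,H,\tau I)$. For $Y\in\mathcal M$,

$$\|MY\|_F^2=\|H\|_F^2+\tau^2\ge\|M\|_F^2/n,$$

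so the constraints are regular.

For the cost $\operatorname{diag}(0,I,0)$, the value of (SDP) is $0$. If $\operatorname{rank}X\le p$, then $X_{11}\preceq I$ gives $\operatorname{tr}X_{11}\le p$, so the cost is at least $1$. Rounding changes each objective value by at most $n\rho\operatorname{tr}X\le1/3$, so the gap persists.

**(b)** Let $n=2p$ and $H=(p-1)I_p-\mathbf 1\mathbf 1^\top$. Put

$$A_0=\begin{pmatrix}H&H\\H&H\end{pmatrix},\qquad Y=\begin{pmatrix}I_p\\-I_p\end{pmatrix}.$$

The input $A_0+\frac13\mathbf 1\mathbf 1^\top$ has rounding variance $2/9$ in every entry, and its rounding to nearest is $A_0$.

We have $A_0Y=0$, so $S=A_0$. Let $U\perp\mathcal LY$ have upper and lower halves $U_1$ and $U_2$. Both have zero diagonal. Each column $u$ of $U_1+U_2$ therefore has at most $p-1$ nonzero entries, so $u^\top Hu\ge0$ by Cauchy–Schwarz. Summing over the columns gives $\langle U,A_0U\rangle\ge0$.

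Thus $Y$ is $0$-critical with value $0$, while the feasible matrix $\mathbf 1\mathbf 1^\top$ has value $-4p$. ∎
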